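\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EG}{{\mathcal{E}^G}}
\newcommand{\WGF}{\textup{\textbf{WGF}}}
\newcommand{\WI}{\textup{\textbf{WI}}}
\newcommand{\SI}{\textup{\textbf{SI}}}

\title{Strong Invariance in Overparametrized Neural Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
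\maketitle

\begin{abstract}
We give a short proof of a theorem of Maass and Fontbona on the Mean-Field (MF) training of
overparametrized Neural Networks (NN). If the risk is invariant under a group action, the theorem
says that training preserves strongly invariant (SI) parameter laws, namely those carried by the
fixed points of the action, although the gradient updates are unconstrained. The original proof
goes through a McKean--Vlasov stochastic differential equation. Ours consists of the chain rule,
one truncated test function and Gr\"onwall's lemma. It uses no stochastic calculus, no existence or
uniqueness theorem and no averaging over the group. It applies to every weak solution, with or
without noise, and shows moreover that the Wasserstein distance to the set of SI laws grows at most
exponentially, from any initialization. We also include brief proofs of the companion theorems on
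weakly invariant (WI) laws, Data Augmentation (DA), Feature Averaging (FA) and Equivariant
Architectures (EA).
\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetry of a learning problem can be passed on to a Neural Network (NN) by transforming the
samples (Data Augmentation, \textbf{DA}), by averaging the predictor (Feature Averaging,
\textbf{FA}), or by tying the weights (Equivariant Architectures, \textbf{EA}). For wide shallow
networks, Mean-Field (\textbf{MF}) theory \cite{CB,MMN} offers a common ground on which to compare
these symmetry-leveraging (SL) techniques: training is described by a Wasserstein Gradient Flow
(\WGF) of the law of a single unit's parameters. Hajjar and Chizat \cite{HC} showed that, for
two-layer ReLU networks, this flow inherits the orthogonal symmetries of the target. Maass and
Fontbona \cite{MF} developed the theory for general units and compact groups $G$. Their strongest
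result, \cite[Theorem 5]{MF}, concerns the subspace $\EG$ of parameters fixed by $G$, which encodes
\textbf{EA}s. For an invariant risk, a flow that starts on $\EG$ remains there, even though only
the injected noise, and not the gradient, is projected onto $\EG$.

The one proof of this theorem that we know of is the original one. It takes the strong solution of a
McKean--Vlasov stochastic differential equation (SDE), shows by pathwise uniqueness that each group
element fixes it, and removes the resulting null sets by Haar averaging. It then identifies the law
of the process as the \WGF, by It\^o's formula, the existence of a density on $\EG$, and an
integration by parts.

In this work we argue directly on the flow, and none of those steps is needed. We follow the mean
squared distance to $\EG$. The noise does not change it, being parallel to $\EG$. The drift changes
it at a rate bounded by a multiple of itself, because the normal part of the drift vanishes once
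\emph{both the particle and the law} are projected onto $\EG$. Projecting the law is what spares us
from first proving that the flow has any symmetry, and hence from any appeal to uniqueness.

The two ideas involved have a history. That the gradient of an invariant function is tangent to the
fixed-point set is the observation behind Palais' principle of symmetric criticality \cite{Palais};
Nordenfors, Ohlsson and Flinth \cite{NOF} use it for finite networks trained with \textbf{DA}.
Proving invariance of a set by estimating the distance to it is classical for ordinary differential
equations \cite{Bony,Brezis,Redheffer}, and Bonnet-Weill and Frankowska \cite{BF} do so for
continuity inclusions in Wasserstein spaces. The computation closest to ours is that of Nordenfors
and Flinth \cite[Theorem 3]{NF}, who apply Gr\"onwall's lemma to the squared non-equivariant part of
the weights of one finite network, without noise. Our contribution is to show that this elementary
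method proves the whole \textbf{MF} theorem, including its nonlocal drift and its singular entropy
term. No result of these works, or of \cite{MF}, is assumed in our proofs.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the main theorem,
followed by the other four theorems on symmetry from \cite{MF}. Proofs are in the Supplementary
Material (SuppMat). The main theorem is proved in full in SuppMat-\ref{app:main}, which does not
depend on the rest of the SuppMat, and SuppMat-\ref{app:ass} checks our hypotheses against those
of \cite{MF}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Shallow models and population risk}

Features and labels lie in separable Hilbert spaces $\XX$ and $\YY$, and parameters in $\ZZ=\R^D$.
We write $\PP(\cdot)$ for the Borel probability measures, $\PP_2(\cdot)$ for those with a finite
second moment, $W_2$ for the quadratic Wasserstein distance, and $T\#\mu$ for the image of $\mu$
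under a map $T$. Given a unit $\sigma_*:\XX\times\ZZ\to\YY$, a loss $\ell:\YY\times\YY\to\R$ and
data $(X,Y)\sim\pi$, the \emph{shallow model} and the \emph{population risk} of $\mu\in\PP(\ZZ)$ are
\[
\Phi_\mu(x):=\int\sigma_*(x,z)\,d\mu(z),\qquad R(\mu):=\E\,\ell(\Phi_\mu(X),Y).
\]
We also fix a differentiable penalization $r:\ZZ\to\R$, constants $\tau,\beta\ge0$, and a locally
integrable learning-rate profile $\varsigma:\R_+\to\R_+$.

\subsection{Wasserstein gradient flows}

\begin{definition}[\textbf{First variation}]\label{def:var}
The first variation of a functional $F$ at $\mu$ is the function
$f=\frac{\partial F}{\partial\mu}(\mu,\cdot)$, when it exists, such that $\int f\,d\mu=0$ and
\[
\frac{d}{dh}\Big|_{h=0^+}F\big((1-h)\mu+h\eta\big)=\int f\,d\eta
\]
for all $\eta$ in the domain of $F$. Its gradient $D_\mu F(\mu,z):=\nabla f(z)$ is the
\emph{intrinsic derivative}.
\end{definition}

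For real-valued $F$ we may take $\eta=\delta_z$, which gives
\begin{equation}\label{eq:dirac}
\frac{\partial F}{\partial\mu}(\mu,z)=\frac{d}{dh}\Big|_{h=0^+}F\big((1-h)\mu+h\delta_z\big).
\end{equation}

\begin{definition}[\textbf{Wasserstein Gradient Flow}]\label{def:wgf}
A solution of $\WGF(F)$ is a locally absolutely continuous curve $(\mu_t)_{t\ge0}$ in
$(\PP_2(\ZZ),W_2)$ that solves $\partial_t\mu_t=\varsigma(t)\operatorname{div}(v_t\mu_t)$, with
$v_t=D_\mu F(\mu_t,\cdot)$ for a.e.\ $t$, in the usual weak sense \cite[Section 8.1]{AGS}. That is,
for all $t\ge0$ and $\varphi\in C_c^\infty(\ZZ)$, one has
$\int_0^t\varsigma(s)\int|v_s|\,d\mu_s\,ds<\infty$ and
\begin{equation}\label{eq:weak}
\int\varphi\,d\mu_t-\int\varphi\,d\mu_0
=-\int_0^t\varsigma(s)\int\langle\nabla\varphi,v_s\rangle\,d\mu_s\,ds .
\end{equation}
\end{definition}

Call $\varphi$ \emph{admissible} if it is smooth and $\varphi,\nabla\varphi,\nabla^2\varphi$ are
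bounded. Let $\chi_k:=\chi(\cdot/k)$, where $\chi\in C_c^\infty(\ZZ;[0,1])$ equals $1$ near the
origin. Testing with $\chi_k\varphi$ and letting $k\to\infty$ extends \eqref{eq:weak} to all
admissible $\varphi$, by dominated convergence.

\subsection{Group actions and symmetry-leveraging techniques}

A compact group $G$, with Haar probability measure $dg$, acts on $\XX$, $\YY$ and $\ZZ$ through
continuous orthogonal representations $\rho$, $\hat\rho$ and $M$. Let
\[
\EG:=\{z\in\ZZ:\ M_gz=z\ \text{for all }g\in G\},
\]
let $P$ be the orthogonal projection onto $\EG$, and put $Q:=I-P$. The risks minimized under
\textbf{DA}, \textbf{FA} and \textbf{EA} are
\begin{gather*}
R^{DA}(\mu):=\E\int_G\ell\big(\Phi_\mu(\rho_gX),\hat\rho_gY\big)\,dg,\qquad
R^{FA}(\mu):=\E\,\ell\Big(\int_G\hat\rho_g^{-1}\Phi_\mu(\rho_gX)\,dg,\,Y\Big),\\
R^{EA}(\mu):=R(P\#\mu).
\end{gather*}
The standing assumption of \cite{MF} is the following.

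\begin{assumption}\label{ass:basic}
The data law $\pi$ has a finite second moment. The loss $\ell$ is convex and differentiable,
$\nabla_1\ell$ has linear growth, and $\ell(\hat\rho_gy,\hat\rho_gy')=\ell(y,y')$. The unit
$\sigma_*$ is bounded and differentiable, and $\sigma_*(\rho_gx,M_gz)=\hat\rho_g\sigma_*(x,z)$.
\end{assumption}

\section{Symmetries of the mean-field dynamics: main results}\label{sec:main}

\subsection{Invariant laws and invariant functionals}

\begin{definition}[\textbf{Invariance}, after \cite{MF}]
A law $\mu\in\PP(\ZZ)$ is \emph{weakly invariant} (\WI) if $M_g\#\mu=\mu$ for all $g$, and
\emph{strongly invariant} (\SI) if $\mu(\EG)=1$. The set of \WI{} laws is denoted $\PP^G(\ZZ)$.
A function $f$ on $\ZZ$ is \emph{invariant} if $f\circ M_g=f$ for all $g$. A functional $F$ is
\emph{invariant} if $F(M_g\#\mu)=F(\mu)$ for all $g$ and $\mu$.
\end{definition}

Every \SI{} law is \WI, and $P\#\mu$ is always \SI. For $\mu\in\PP_2(\ZZ)$ we measure the failure
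of strong invariance by
\[
d(\mu):=\Big(\int|Qz|^2\,d\mu(z)\Big)^{1/2}.
\]
Since $Pz$ is the point of $\EG$ nearest to $z$, we have $d(\mu)=W_2(\mu,P\#\mu)$, and this is the
$W_2$-distance from $\mu$ to the \SI{} laws. In particular, $d$ is $W_2$-continuous. Symmetry
enters the main proof only through the next fact.

\begin{lemma}[\textbf{Tangency}]\label{lem:tan}
\textup{(a)} If $F:\PP_2(\ZZ)\to\R$ is invariant, its first variation at a \WI{} law is an
invariant function. \textup{(b)} If $f:\ZZ\to\R$ is invariant and differentiable, then
$\nabla f(z)\in\EG$ for all $z\in\EG$.
\end{lemma}

\subsection{Preservation of strongly invariant laws}\label{sec:SI}

Noisy gradient training, with the noise projected onto $\EG$, corresponds in \cite{MF} to the
functional
\[
R^{\tau,\beta}_\EG(\mu):=R(\mu)+\tau\int r\,d\mu+\beta H(P\#\mu),
\]
where $H$ is the Boltzmann entropy relative to Lebesgue measure on $\EG$. The field $v_t$ of
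$\WGF(R^{\tau,\beta}_\EG)$ is
\begin{equation}\label{eq:velocity}
v_t(z)=b(\mu_t,z)+\beta\,(\nabla_\EG\log u_t)(Pz),\qquad
b(\mu,z):=D_\mu R(\mu,z)+\tau\nabla r(z).
\end{equation}
Here $u_t$ is the density of $P\#\mu_t$ and $\nabla_\EG$ is the gradient within $\EG$. The entropy
term is absent when $\beta=0$, and all we use about it is that it takes values in $\EG$.

The dynamics also appears in \cite{MF} in Fokker--Planck form, as the equation for the law of the
SDE. By a solution of that form we mean a $W_2$-continuous curve such that, for all $t\ge0$ and
$\varphi\in C_c^\infty(\ZZ)$,
\begin{equation}\label{eq:FP}
\int\varphi\,d\mu_t-\int\varphi\,d\mu_0
=\int_0^t\varsigma(s)\int\Big[-\langle\nabla\varphi,b(\mu_s,\cdot)\rangle
+\beta\operatorname{tr}(P\nabla^2\varphi)\Big]\,d\mu_s\,ds .
\end{equation}
Our proof treats the two forms at once, so we never have to relate them.

\begin{assumption}\label{ass:lip}
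The derivative $D_\mu R$ exists, and there is $L\ge0$ such that, for all $\mu,\mu'\in\PP_2(\ZZ)$
and $z,z'\in\ZZ$,
\[
|b(\mu,z)-b(\mu',z')|\le L\big(|z-z'|+W_2(\mu,\mu')\big).
\]
\end{assumption}

This is implied by the technical assumptions under which \cite{MF} solves the SDE (see
SuppMat-\ref{app:ass}). It makes $b$ grow at most linearly, so the cutoffs $\chi_k$ extend
\eqref{eq:FP} to admissible $\varphi$ as well. We can now state the main result, whose last
sentence is \cite[Theorem 5]{MF}.

\begin{theorem}[\textbf{SI laws are preserved}]\label{thm:main}
Let Assumption~\ref{ass:lip} hold, with $R$ and $r$ invariant and $\tau,\beta\ge0$. Every solution
$(\mu_t)_{t\ge0}$ of $\WGF(R^{\tau,\beta}_\EG)$, and every solution of \eqref{eq:FP}, satisfies
\begin{equation}\label{eq:stab}
d(\mu_t)\le d(\mu_0)\,\exp\Big(2L\int_0^t\varsigma(s)\,ds\Big)\qquad\text{for all }t\ge0.
\end{equation}
In particular, if $\mu_0\in\PP_2(\EG)$, then $\mu_t\in\PP_2(\EG)$ for all $t\ge0$.
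\end{theorem}

The proof, in SuppMat-\ref{app:main}, is the integrated form of the computation
\[
\frac{d}{dt}\,d(\mu_t)^2
=-2\varsigma(t)\int\big\langle Qz,\ b(\mu_t,z)-b(P\#\mu_t,Pz)\big\rangle\,d\mu_t(z)
\le4L\,\varsigma(t)\,d(\mu_t)^2 .
\]
We dropped the entropy term and inserted $b(P\#\mu_t,Pz)$ for the same reason: both lie in $\EG$,
so they are orthogonal to $Qz$.

\begin{remark}
Theorem~\ref{thm:main} needs neither Assumption~\ref{ass:basic} nor the compactness of $G$. Any
real-valued invariant functional that satisfies Assumption~\ref{ass:lip} can replace $R$. Like the
statement in \cite{MF}, the theorem describes solutions and does not assert their existence.
\end{remark}

\begin{example}
Some regularity beyond Assumption~\ref{ass:basic} is necessary. Let $G=\{\pm1\}$ act by sign on
$\ZZ=\R$, and trivially on $\XX$ and $\YY=\R$. Take $\ell(y,y')=y$, $\tau=\beta=0$,
$\varsigma\equiv1$, and a bounded, even, $C^1$ unit that depends only on $z$ and equals
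$-\frac43|z|^{3/2}$ on $[-1,1]$. Then $\mu_t=\delta_{t^2}$ solves $\WGF(R)$ on $[0,1]$ and leaves
$\EG=\{0\}$ at once.
\end{example}

\subsection{Optima and training dynamics under SL techniques}\label{sec:companions}

For completeness we recover the other theorems of \cite{MF} on symmetry. Here we keep the original
strategy and only shorten it; see SuppMat-\ref{app:comp}. The first is \cite[Theorem 2]{MF}.

\begin{theorem}[\textbf{Optimal values of DA and FA}]\label{thm:opt}
Under Assumption~\ref{ass:basic}, the infima of $R^{DA}$ and of $R^{FA}$, whether over $\PP(\ZZ)$
or over $\PP^G(\ZZ)$, all equal $\inf_{\PP^G(\ZZ)}R$.
\end{theorem}

Jensen's inequality for the loss suffices here, as it does for finite models \cite{Lyle}; no version
of it on $\PP(\ZZ)$ is required. The next result is \cite[Theorem 3]{MF}, stated for every time
rather than almost every time.

\begin{theorem}[\textbf{WI laws are preserved}]\label{thm:WI}
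Let $F:\PP(\ZZ)\to\R\cup\{+\infty\}$ be invariant and let $\mu_0\in\PP_2(\ZZ)$ be \WI. If $\WGF(F)$
is well defined and has exactly one solution from $\mu_0$, that solution is \WI{} at all times.
\end{theorem}

We then obtain \cite[Theorems 4 and 6]{MF}. As in the proofs given there, we take the flows being
compared to be well posed; see \cite[Proposition 2.5]{CB} for sufficient conditions.

\begin{theorem}[\textbf{The training dynamics coincide}]\label{thm:same}
Let Assumption~\ref{ass:basic} hold, and suppose that each flow named below has exactly one
solution from $\mu_0\in\PP_2(\ZZ)$.
\begin{enumerate}
\item[\textup{(i)}] If $\mu_0$ is \WI, the solutions of $\WGF(R^{DA})$ and $\WGF(R^{FA})$ are equal.
\item[\textup{(ii)}] If $\mu_0$ is \SI, they also equal the solution of $\WGF(R^{EA})$.
\end{enumerate}
If $R$ is invariant, they equal the solution of $\WGF(R)$ as well. This is the case when
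$(\rho_gX,\hat\rho_gY)\sim\pi$ for all $g$.
\end{theorem}

Last, when uniqueness is known, Assumption~\ref{ass:lip} can be traded for a local, one-sided
condition in $z$ alone. This accommodates the hypotheses of \cite{CB}, which \cite{MF} also lists.

\begin{proposition}[\textbf{Local regularity}]\label{prop:local}
Let $R$ and $r$ be invariant. Suppose that for every ball $B\subseteq\ZZ$ there is $L_B\ge0$ with
\begin{equation}\label{eq:local}
\langle z-z',\,b(\mu,z)-b(\mu,z')\rangle\ge-L_B|z-z'|^2
\qquad(z,z'\in B,\ \mu\in\PP_2(\ZZ)).
\end{equation}
If $\WGF(R^{\tau,\beta}_\EG)$ has exactly one solution from a \WI{} law $\mu_0$, then
$\mu_t(\EG)\ge\mu_0(\EG)$ for all $t\ge0$. In particular, if $\mu_0$ is \SI, so is every $\mu_t$.
\end{proposition}

\section{Conclusion}

Free \textbf{MF} training preserves equivariant architectures because the drift is tangent to $\EG$
at projected configurations, while the noise is parallel to $\EG$ everywhere. One moment estimate
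turns these two facts into the theorem of \cite{MF}, with no probabilistic representation of the
flow. The same estimate controls, over bounded time intervals, initializations that are only
approximately \SI. It does not decide whether the \SI{} laws attract or repel nearby flows in the
long run, which depends on the risk.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Second edition, Birkh\"auser, 2008.

\bibitem{BF} B.~Bonnet-Weill and H.~Frankowska.
On the viability and invariance of proper sets under continuity inclusions in Wasserstein spaces.
arXiv:2304.11945, 2023.

\bibitem{Bony} J.-M.~Bony.
Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les
op\'erateurs elliptiques d\'eg\'en\'er\'es.
\emph{Ann. Inst. Fourier}, 19(1):277--304, 1969.

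\bibitem{Brezis} H.~Brezis.
On a characterization of flow-invariant sets.
\emph{Comm. Pure Appl. Math.}, 23:261--263, 1970.

\bibitem{CB} L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models using optimal transport.
\emph{NeurIPS}, 2018. arXiv:1805.09545.

\bibitem{DB} V.~De~Bortoli, A.~Durmus, X.~Fontaine and U.~\c{S}im\c{s}ekli.
Quantitative propagation of chaos for SGD in wide neural networks.
\emph{NeurIPS}, 2020.

\bibitem{HC} K.~Hajjar and L.~Chizat.
On the symmetries in the dynamics of wide two-layer neural networks.
arXiv:2211.08771, 2022.

\bibitem{Lyle} C.~Lyle, M.~van~der~Wilk, M.~Kwiatkowska, Y.~Gal and B.~Bloem-Reddy.
On the benefits of invariance in neural networks.
arXiv:2005.00178, 2020.

\bibitem{MF} J.~Maass Mart\'inez and J.~Fontbona.
Symmetries in overparametrized neural networks: a mean-field view.
\emph{NeurIPS}, 2024. arXiv:2405.19995.

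\bibitem{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen.
A mean field view of the landscape of two-layer neural networks.
\emph{Proc. Natl. Acad. Sci. USA}, 115(33):E7665--E7671, 2018.

\bibitem{NF} O.~Nordenfors and A.~Flinth.
Data augmentation and regularization for learning group equivariance.
arXiv:2502.06547, 2025.

\bibitem{NOF} O.~Nordenfors, F.~Ohlsson and A.~Flinth.
Optimization dynamics of equivariant and augmented neural networks.
arXiv:2303.13458, 2023.

\bibitem{Palais} R.~S.~Palais.
The principle of symmetric criticality.
\emph{Comm. Math. Phys.}, 69:19--30, 1979.

\bibitem{Redheffer} R.~M.~Redheffer.
The theorems of Bony and Brezis on flow-invariant sets.
\emph{Amer. Math. Monthly}, 79:740--747, 1972.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tan}]
(a) If $\nu$ is \WI, then $M_g$ pushes $(1-h)\nu+h\delta_z$ forward to $(1-h)\nu+h\delta_{M_gz}$.
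So $F$ takes the same value at both laws, and \eqref{eq:dirac} gives the claim.
(b) Differentiating $f\circ M_g=f$ at $z\in\EG$ gives $M_g^T\nabla f(z)=\nabla f(z)$ for all $g$,
and $M_g^T=M_{g^{-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu\in\PP_2(\ZZ)$ and $z\in\ZZ$. The law $P\#\mu$ is \WI{} and $Pz\in\EG$, so
Lemma~\ref{lem:tan}, applied to $R$ and to $r$, gives $Qb(P\#\mu,Pz)=0$. By
Assumption~\ref{ass:lip},
\[
|Qb(\mu,z)|\le|b(\mu,z)-b(P\#\mu,Pz)|\le L\big(|Qz|+d(\mu)\big).
\]
Since $\int|Qz|\,d\mu\le d(\mu)$, it follows that
\begin{equation}\label{eq:key}
\int|Qz|\,|Qb(\mu,z)|\,d\mu(z)\le2L\,d(\mu)^2 .
\end{equation}

Now test the equation with the following admissible truncation of $|Qz|^2$:
\begin{equation}\label{eq:test}
\varphi_n(z):=n\big(1-e^{-|Qz|^2/n}\big),\qquad \nabla\varphi_n(z)=2e^{-|Qz|^2/n}\,Qz .
\end{equation}
We have $P\nabla\varphi_n\equiv0$, hence also $P\nabla^2\varphi_n\equiv0$. So the term containing
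$\beta$ vanishes, both in \eqref{eq:weak}--\eqref{eq:velocity} and in \eqref{eq:FP}, and the
remaining integrand satisfies $|\langle\nabla\varphi_n,b\rangle|\le2|Qz|\,|Qb|$. Using
$0\le\varphi_n\le|Qz|^2$ and \eqref{eq:key}, we get
\[
\int\varphi_n\,d\mu_t\le d(\mu_0)^2+4L\int_0^t\varsigma(s)\,d(\mu_s)^2\,ds .
\]
As $\varphi_n(z)\to|Qz|^2$, Fatou's lemma lets us replace the left side by $d(\mu_t)^2$. This is a
continuous function of $t$, so Gr\"onwall's lemma yields \eqref{eq:stab}. Finally, $d(\mu)=0$ if
and only if $\mu(\EG)=1$.
\end{proof}

\section{Discussion of the technical assumptions}\label{app:ass}

The statement of \cite[Theorem 5]{MF} refers to technical assumptions without listing them. We
check each set of regularity conditions on the drift that appears in \cite[Appendix D]{MF}.

\begin{itemize}
\item \textbf{Conditions for the SDE} (Appendix D.4 there, from \cite{DB}). These provide the
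pathwise uniqueness on which the original proof rests. Conditions B1(c) and B2 bound the increment
of the drift $-\varsigma(t)b$ between $(\mu,z)$ and $(\mu',z')$ by a constant times
\[
|z-z'|+\Big(\int\Big|\int\gamma(\cdot,w)\,d(\mu-\mu')\Big|^2d\pi_{\mathcal W}(w)\Big)^{1/2}.
\]
By B1(a), the function $\gamma(\cdot,w)$ is $\zeta(w)$-Lipschitz, with
$\zeta\in L^2(\pi_{\mathcal W})$. So the second term is at most $\|\zeta\|_{L^2}W_2(\mu,\mu')$.
Choosing any $t$ with $\varsigma(t)>0$ gives Assumption~\ref{ass:lip}. (If there is no such $t$,
the flow is constant.)

\item \textbf{Conditions for the regularized flow} (Appendix D.3 there). These make $\nabla r$
Lipschitz, and $D_\mu R$ Lipschitz in $z$ and in $\mu$, the latter either for $W_2$ or for the
smaller distance $W_1$. Assumption~\ref{ass:lip} follows in both cases.

\item \textbf{Conditions for the noiseless flow} (Appendix D.4 there, from \cite{CB}). Here
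$R(\mu)=\mathcal L(\int\Psi\,d\mu)$ with $\Psi(z)=\sigma_*(\cdot,z)$, so that
$D_\mu R(\mu,z)=d\Psi(z)^*\,\nabla\mathcal L(\int\Psi\,d\mu)$. The conditions make $d\Psi$ and
$\nabla\mathcal L$ Lipschitz on bounded sets, and $\tau r$ semiconvex. By
Assumption~\ref{ass:basic}, $\Psi$ is bounded, so $\nabla\mathcal L(\int\Psi\,d\mu)$ is bounded
uniformly in $\mu$. Hence \eqref{eq:local} holds, and Proposition~\ref{prop:local} applies whenever
the flow is well posed. This includes all the initial laws covered by \cite[Proposition 2.5]{CB}.
\end{itemize}

As for the notion of solution, the integrability of $v$ in Definition~\ref{def:wgf} is the
convention of \cite{AGS}, which \cite{MF} follows. Under Assumption~\ref{ass:lip} it is automatic
for $\beta=0$. For $\beta>0$, the form \eqref{eq:FP} asks for no such condition, nor even for a
density. It covers the curve constructed in \cite{MF}, whatever locally integrable function of time
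is placed in front of the trace term, since that term vanishes on \eqref{eq:test}.

\section{Proofs of the results in Section~\ref{sec:companions}}\label{app:comp}

Write $\mu^G:=\int_GM_g\#\mu\,dg$, which is a \WI{} law. Under Assumption~\ref{ass:basic}, the
equivariance of $\sigma_*$ and then the invariance of $\ell$ give
\begin{equation}\label{eq:move}
\hat\rho_g^{-1}\Phi_\mu(\rho_gx)=\Phi_{M_{g^{-1}}\#\mu}(x),\qquad
\E\,\ell\big(\Phi_\mu(\rho_gX),\hat\rho_gY\big)=R(M_{g^{-1}}\#\mu).
\end{equation}
Integrating over $g$, and using that inversion preserves $dg$, we get
\begin{equation}\label{eq:risks}
R^{FA}(\mu)=R(\mu^G),\qquad R^{DA}(\mu)=\int_GR(M_g\#\mu)\,dg .
\end{equation}
Both functionals are therefore invariant. So is $R^{EA}$, because $PM_g=P$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We have $\Phi_{\mu^G}=\int_G\Phi_{M_g\#\mu}\,dg$. Jensen's inequality for $\ell(\cdot,Y)$ and
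\eqref{eq:risks} then give, for every $\mu\in\PP(\ZZ)$,
\[
R^{DA}(\mu)\ge R^{FA}(\mu)=R(\mu^G)\ge\inf_{\PP^G(\ZZ)}R .
\]
On $\PP^G(\ZZ)$ we have $R^{DA}=R^{FA}=R$ by \eqref{eq:risks}, which gives the reverse
inequalities between the infima.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WI} (following \cite{HC,MF})]
Replacing $(\mu,\eta)$ by $(M_g\#\mu,M_g\#\eta)$ does not change the derivative in
Definition~\ref{def:var}. Hence
$\frac{\partial F}{\partial\mu}(M_g\#\mu,M_gz)=\frac{\partial F}{\partial\mu}(\mu,z)$, and
differentiating in $z$ gives $D_\mu F(M_g\#\mu,M_gz)=M_gD_\mu F(\mu,z)$. Thus \eqref{eq:weak},
tested with $\varphi\circ M_g$, says that $(M_g\#\mu_t)_{t\ge0}$ solves $\WGF(F)$. This curve starts
at $M_g\#\mu_0=\mu_0$, so it equals $(\mu_t)_{t\ge0}$ by uniqueness. Both curves are continuous, so
the equality holds at every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
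Since $\sigma_*$ is bounded and $\nabla_1\ell$ grows linearly, the quotients
$h^{-1}[R((1-h)\nu+h\eta)-R(\nu)]$ are bounded uniformly in $h\in(0,1]$ and $\eta$. By dominated
convergence they tend to $\int f_\nu\,d\eta$ as $h\to0$, where
\[
f_\nu(z):=\E\,\big\langle\nabla_1\ell(\Phi_\nu(X),Y),\ \sigma_*(X,z)-\Phi_\nu(X)\big\rangle .
\]
Put $\nu_h:=(1-h)\nu+h\delta_z$. Then $P\#\nu_h=(1-h)P\#\nu+h\delta_{Pz}$. If $\nu$ is \WI, also
$M_g\#\nu_h=(1-h)\nu+h\delta_{M_gz}$ and $\nu_h^G=(1-h)\nu+h\delta_z^G$. So \eqref{eq:dirac} and
\eqref{eq:risks} give
\begin{align}
\frac{\partial R^{DA}}{\partial\mu}(\nu,z)=\frac{\partial R^{FA}}{\partial\mu}(\nu,z)
&=\int_Gf_\nu(M_gz)\,dg &&\text{for \WI{} laws }\nu,\label{eq:varDA}\\
\frac{\partial R^{EA}}{\partial\mu}(\nu,z)&=f_{P\#\nu}(Pz)&&\text{for all }\nu.\label{eq:varEA}
\end{align}

(i) The solution of $\WGF(R^{FA})$ is \WI{} at all times, by Theorem~\ref{thm:WI}. By
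\eqref{eq:varDA} it also solves $\WGF(R^{DA})$, whose solution is unique.

(ii) By \eqref{eq:varEA}, $D_\mu R^{EA}$ takes values in $\EG$. Testing \eqref{eq:weak} with
$\varphi_1$ from \eqref{eq:test} shows that the solution of $\WGF(R^{EA})$ has
$\int\varphi_1\,d\mu_t=0$ for all $t$, so it remains \SI. At an \SI{} law $\nu$, the functions
\eqref{eq:varDA} and \eqref{eq:varEA} both restrict to $f_\nu$ on $\EG$. Their gradients at points
of $\EG$ lie in $\EG$, by Lemma~\ref{lem:tan}, and are therefore equal. Hence the solution of
$\WGF(R^{EA})$ solves $\WGF(R^{DA})$ too.

Finally, if $R$ is invariant, then $R=R^{DA}$ by \eqref{eq:risks}. If
$(\rho_gX,\hat\rho_gY)\sim\pi$ for all $g$, then $R$ is invariant by \eqref{eq:move}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The functional $R^{\tau,\beta}_\EG$ is invariant, as $PM_g=P$. By Theorem~\ref{thm:WI} each $\mu_s$
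is \WI, so $Qb(\mu_s,Pz)=0$ by Lemma~\ref{lem:tan}. Fix $k$, and a ball $B$ centered at the origin
that contains the support of $\chi_k$. For $z\in B$, \eqref{eq:velocity} and \eqref{eq:local} with
$z'=Pz$ give $\langle Qz,v_s(z)\rangle\ge-L_B|Qz|^2$. Testing \eqref{eq:weak} with
$\chi_k(z)e^{-n|Qz|^2}$ therefore yields
\[
\int\chi_k\,e^{-n|Qz|^2}\,d(\mu_t-\mu_0)
\ge-\int_0^t\varsigma(s)\int\Big(2L_B\,n|Qz|^2e^{-n|Qz|^2}
+\frac{\|\nabla\chi\|_\infty}{k}\,|v_s|\Big)\,d\mu_s\,ds .
\]
As $n\to\infty$, we have $e^{-n|Qz|^2}\to\mathbf 1_\EG(z)$ and $n|Qz|^2e^{-n|Qz|^2}\to0$ at every
point, and both functions are bounded by $1$. Letting $n\to\infty$ and then $k\to\infty$ gives
$\mu_t(\EG)-\mu_0(\EG)\ge0$.
\end{proof}

\end{document}
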